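# Parameter-robust stability of the four-field formulation of Biot's equations in $L^r$: the exact range of exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four-field formulation of Biot's consolidation problem is known to be stable in weighted $L^2$-norms, uniformly in the material parameters and the time step. We determine all exponents $r\in(1,\infty)$ for which this remains true in $L^r$. The domain is Lipschitz, with Ahlfors regular clamped and traction boundaries. The conductivity is a multiple of a fixed measurable elliptic matrix field, and the other coefficients are constant. Uniform stability holds if and only if the uncoupled Darcy, Lamé and Stokes problems are well posed in $W^{1,r}$. For the same exponents we prove parameter-uniform maximal regularity of the evolution problem and of the backward Euler method, unless the storage and Biot–Willis coefficients both vanish. For constant isotropic conductivity, we compute the range on convex polygons and on smooth domains with disjoint boundary parts.

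## 1. Introduction

The coefficients of poroelastic models vary over many orders of magnitude, so a stability estimate is most useful when its constant does not depend on them. We study such estimates for the quasi-static Biot equations

$$
\begin{aligned}
-\nabla\cdot\big(2\mu\boldsymbol\varepsilon(\mathbf u)+(\lambda\nabla\cdot\mathbf u-\alpha p)\mathbf I\big)&=\mathbf b,\\
K^{-1}\mathbf q+\nabla p&=\mathbf 0,\\
\partial_t(cp+\alpha\nabla\cdot\mathbf u)+\nabla\cdot\mathbf q&=f .
\end{aligned}\tag{1.1}
$$

The unknowns are the displacement $\mathbf u$, the flux $\mathbf q$ and the fluid pressure $p$, and $\boldsymbol\varepsilon$ is the symmetric gradient. The material is described by the Lamé constants $\mu,\lambda$, the conductivity $K$, the storage coefficient $c$ and the Biot–Willis coefficient $\alpha$.

Robust formulations based on the total pressure $p_T=\lambda\nabla\cdot\mathbf u-\alpha p$ go back to [18, 21], and robust norms for the flux-based formulation to [13]. Boon, Kuchta, Mardal and Ruiz-Baier [5, Theorem 4.1] proved that one time step of the formulation in $(\mathbf u,\mathbf q,p_T,p)$ is uniformly well posed. Their proof combines a theorem of Braess [6] with the sum spaces of [3], and it uses a bound on $c+\alpha^2/\lambda$. The fitted norms of Hong, Kraus, Lymbery and Philo [15] accommodate perturbations of any size. Kreuzer and Zanotti [17] developed a robust inf-sup theory for the evolution problem, and recent discretizations and preconditioners can be found in [14, 27].

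All parameter-uniform estimates for (1.1) that we know of are based on $L^2$. Other exponents are needed to admit point forces or to bound the displacement pointwise. Abstract solvability criteria for perturbed saddle-point problems in Banach spaces are available [7], but the inf-sup conditions in them remain to be verified. Perturbation of the exponent [25] reaches only an unspecified neighborhood of $r=2$. Nor can the coupling be absorbed by a Neumann series, because its strength $\alpha^2/(c(\lambda+\mu))$ is unbounded and the diffusion length may be arbitrarily small.

We show that the coupling nevertheless costs no integrability. Under the assumptions of Section 1.1, we prove the following.

- The stability theorem of [5] holds in $L^r$, with no restriction on the size of the parameters, *exactly* when the uncoupled Darcy, Lamé and Stokes problems are well posed in $W^{1,r}$ (Theorem 4.3). These exponents form an open interval around $2$.
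- If $(c,\alpha)\neq(0,0)$, then (1.1) and its backward Euler discretization have maximal $L^s(L^r)$-regularity for these $r$ and all $1<s<\infty$. The bound is uniform in the parameters, the time step and the final time (Theorem 5.1).
- For constant isotropic conductivity, the interval is $(1,\infty)$ on smooth domains with disjoint boundary parts, and it is explicit on convex polygons (Proposition 6.1). For the square used in the Biot experiments of [5], it is $1.254\ldots<r<4.933\ldots$.

Discretization in space is not treated.

Our main tool is an extrapolation theorem in the spirit of Wiener's lemma, which combines three known ideas. Tessera [26] and Shin and Sun [23] transfer stability of localized matrices between exponents in small steps. Gröchenig and Klotz [10] relate banded approximation to smoothness under modulations. Hirschman [12] interpolates a decaying approximation error against a growing bound at another exponent. We need a version for square-function bounds with an arbitrarily small rate of decay. It applies to Biot's equations through a commutator estimate for the elastic Schur complement (Lemma 4.2).

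The remainder of this section fixes the setting. Section 2 contains the abstract theorem, which Section 3 applies to a Poisson equation with a nonlocal reaction term. Section 4 treats the four-field system and Section 5 the evolution problem. Section 6 computes the range of exponents in examples.

### 1.1. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Its boundary is the union of two nonempty closed sets $\Gamma^u$ and $\Gamma^\sigma$ whose intersection has surface measure zero. We assume that both are Ahlfors regular: a ball of radius $t\le 1$ centered on either set meets it in surface measure comparable to $t^{d-1}$. As in [5], displacement and normal flux vanish on $\Gamma^u$, while traction and fluid pressure vanish on $\Gamma^\sigma$.

We write $K=\kappa K_0(x)$, where $K_0$ is real, symmetric, measurable, bounded and uniformly positive definite. The *parameters* are the constants $\mu,\lambda,\kappa>0$ and $\alpha,c\ge0$, the time step $\tau>0$, and any weight $w>0$ with

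$$
w\ge c+\alpha^2/\lambda. \tag{1.2}
$$

We abbreviate $k=\tau\kappa$ and $\gamma=c+\alpha^2/(\lambda+\mu)$. Constants hidden in $\lesssim$ may depend on $\Omega,\Gamma^u,\Gamma^\sigma,K_0$ and the exponents, but never on the parameters.

Functions are complex valued, $(f,g)=\int_\Omega f\bar g$, and dual spaces consist of antilinear functionals. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $r'=r/(r-1)$. Let $W^{1,r}_u$ and $W^{1,r}_\sigma$ be the closures in $W^{1,r}$ of the smooth vector fields vanishing near $\Gamma^u$ and of the smooth functions vanishing near $\Gamma^\sigma$, respectively. Their duals are $W^{-1,r'}_u$ and $W^{-1,r'}_\sigma$. The flux space is

$$
W^r_{\rm div}=\{\mathbf q\in L^r:\ \nabla\cdot\mathbf q\in L^r,\ (\nabla\cdot\mathbf q,\phi)=-(\mathbf q,\nabla\phi)\ \ \forall\phi\in W^{1,r'}_\sigma\}.
$$

Set $\mathcal X_r=W^{1,r}_u\times W^r_{\rm div}\times L^r\times L^r$. After the flux is multiplied by $\tau$, one backward Euler step is governed by the operator $\mathcal A:\mathcal X_r\to\mathcal X_{r'}'$ given by

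$$
\begin{aligned}
\langle\mathcal A(\mathbf u,\mathbf q,p_T,p),(\mathbf v,\boldsymbol\zeta,\psi_T,\psi)\rangle
={}&2\mu(\boldsymbol\varepsilon(\mathbf u),\boldsymbol\varepsilon(\mathbf v))+((\tau K)^{-1}\mathbf q,\boldsymbol\zeta)\\
&+(p_T,\nabla\cdot\mathbf v)-(p,\nabla\cdot\boldsymbol\zeta)+(\nabla\cdot\mathbf u,\psi_T)-(\nabla\cdot\mathbf q,\psi)\\
&-\lambda^{-1}(p_T+\alpha p,\psi_T+\alpha\psi)-c(p,\psi).
\end{aligned}\tag{1.3}
$$

We equip $\mathcal X_r$ with the norm

$$
\begin{aligned}
\|(\mathbf u,\mathbf q,p_T,p)\|_{\mathcal X_r}={}&\mu^{1/2}\|\nabla\mathbf u\|_r+k^{-1/2}\|\mathbf q\|_r+w^{-1/2}\|\nabla\cdot\mathbf q\|_r\\
&+\mu^{-1/2}\|p_T\|_r+\lambda^{-1/2}\|p_T+\alpha p\|_r+c^{1/2}\|p\|_r\\
&+\inf_{\phi\in W^{1,r}_\sigma}\big(w^{1/2}\|p-\phi\|_r+k^{1/2}\|\nabla\phi\|_r\big).
\end{aligned}\tag{1.4}
$$

For $r=2$ and $w=1$, this is equivalent to the energy norm of [5], with the boundary condition on $\Gamma^\sigma$ included in the sum space.

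Next we define the uncoupled problems. Let $A=-\nabla\cdot K_0\nabla$, and let $\mathcal I_D$ be the set of $r\in(1,\infty)$ for which $A:W^{1,r}_\sigma\to W^{-1,r}_\sigma$ is bijective. Let $\mathcal I_E$ be the set of $r\in(1,\infty)$ for which

$$
2(\boldsymbol\varepsilon(\mathbf u),\boldsymbol\varepsilon(\mathbf v))+(\pi,\nabla\cdot\mathbf v)=F(\mathbf v)\quad\forall\mathbf v\in W^{1,r'}_u,\qquad (1-\theta)\pi-\theta\,\nabla\cdot\mathbf u=g \tag{1.5}
$$

has a unique solution in $W^{1,r}_u\times L^r$ for all $\theta\in[0,1]$ and $(F,g)\in W^{-1,r}_u\times L^r$. This is the Lamé system for $\theta<1$ and the Stokes system for $\theta=1$. Neither definition asks for a uniform bound.

Finally, we recall some facts about $H^a=H^a(\Omega)$ and its dual $H^{-a}$ for $0<a<1/2$; see [9, §1.4]. Extension by zero is bounded from $H^a$ to $H^a(\mathbb R^d)$. We have $H^a=[L^2,H^1_0]_a=[L^2,H^1]_a$. The gradient maps $H^{1\pm a}$ boundedly into $H^{\pm a}$.

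## 2. Abstract analysis of singularly perturbed problems in $L^r$

Consider families $Y=(Y_j)$ of bounded operators on $L^2(\Omega)$, where each index $j$ carries a length $\delta_j>0$. Sums and products of families are taken index by index. Let $\mathcal R_r(Y)$ be the least constant such that

$$
\Big\|\Big(\sum_l|Y_{j_l}f_l|^2\Big)^{1/2}\Big\|_r\le\mathcal R_r(Y)\Big\|\Big(\sum_l|f_l|^2\Big)^{1/2}\Big\|_r
$$

for all finite choices of indices and functions.

This quantity is subadditive and submultiplicative, and multiplication by functions of modulus one leaves it unchanged. It dominates $\sup_j\|Y_j\|_{L^r\to L^r}$. Equality holds if $r=2$, and also if $Y_j$ is independent of $j$, by the Marcinkiewicz–Zygmund theorem. By the Riesz–Thorin theorem, $\log\mathcal R_r(Y)$ is convex in $1/r$.

We use a standard domination principle. Suppose that

$$
|Y_jf|^2\le C^2\,W_j(|f|^2),\tag{2.1}
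$$

where the $W_j$ are symmetric and positivity preserving, and $g\mapsto\sup_jW_j|g|$ is bounded on $L^\rho$ for $1<\rho\le\infty$. Then $\mathcal R_r(Y)\lesssim C$ for $2\le r<\infty$. To see this, integrate $\sum_l|Y_{j_l}f_l|^2$ against a nonnegative $g\in L^{(r/2)'}$ and move $W_{j_l}$ onto $g$.

Let $J_tf(x)=|B_t|^{-1}\int_{B(x,t)\cap\Omega}f$. Since $|J_tf|^2\le J_t|f|^2$, the maximal theorem shows that the families $J^{(n)}=(J_{\delta_j/n})$ satisfy $\mathcal R_r(J^{(n)})\lesssim1$ for $2\le r<\infty$. With $e_\eta(x)=e^{i\eta\cdot x}$, we also define the modulated family

$$
Y^\xi=(e_{\xi/\delta_j}\,Y_j\,e_{-\xi/\delta_j}),\qquad\xi\in\mathbb R^d .
$$

**Theorem 2.1.** *Let $2<\bar r<\infty$ and $0<a\le1$. Let $R,N,P_0,P_1$ be families such that every $N_j$ is invertible on $L^2$, and put $X=RN^{-1}$. Assume the following.*

1. *$\mathcal R_2(N^{-1})\le C_0$, and $\mathcal R_2(Y)+\mathcal R_{\bar r}(Y)\le C_0$ for $Y=R,N,P_0,P_1$.*
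2. *$\mathcal R_2(R^\xi-R)+\mathcal R_2(N^\xi-N)\le C_0|\xi|^a$ for all $\xi$.*
3. *$\mathcal R_2((I-J^{(n)})R)\le C_0n^{-a}$ for all $n\ge1$.*
4. *$N^{-1}=P_0+P_1X$.*

*Then $\mathcal R_{r_*}(X)\le C(d,a,r_*,\bar r,C_0)$ for every $r_*\in[2,\bar r)$.*

*Proof.* We interpolate assumptions 2 and 3 with the bounds at $\bar r$. This gives $a'>0$ such that, for all $r\in[2,r_*]$,

$$
\mathcal R_r(R^\xi-R)+\mathcal R_r(N^\xi-N)\lesssim|\xi|^{a'},\qquad\mathcal R_r((I-J^{(n)})R)\lesssim n^{-a'}.\tag{2.2}
$$

Put $\vartheta=a'/(2(a'+d))$. We claim that, for $r\in[2,r_*]$,

$$
\mathcal R_r(X)\lesssim1\quad\Longrightarrow\quad\mathcal R_{r_1}(X)\lesssim1,\qquad\text{where }\frac1{r_1}=\frac{1-\vartheta}r+\frac\vartheta{\bar r}.\tag{2.3}
$$

The premise holds at $r=2$, and each application multiplies $1/r-1/\bar r$ by $1-\vartheta$. We therefore pass $r_*$ after finitely many steps, and the theorem follows by interpolation.

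To prove (2.3), assume its premise. Assumption 4 gives $\mathcal R_r(N^{-1})\lesssim1$. The identity

$$
X^\xi-X=\big((R^\xi-R)-X(N^\xi-N)\big)(N^{-1})^\xi
$$

and (2.2) then yield $\mathcal R_r(X^\xi-X)\lesssim|\xi|^{a'}$.

Choose a Schwartz function $\varphi$ such that $\Phi(x)=\int\varphi(\xi)e^{i\xi\cdot x}\,d\xi$ is supported in the unit ball and $\Phi(0)=1$. Define the strong integrals

$$
Y^{(n)}=\int\varphi(\xi)X^{\xi/n}\,d\xi .
$$

By Minkowski's inequality, $\mathcal R_2(Y^{(n)})\lesssim1$ and $\mathcal R_r(X-Y^{(n)})\lesssim n^{-a'}$.

Moreover, $(Y^{(n)}_jf,g)=0$ whenever the supports of $f$ and $g$ are at distance at least $n\delta_j$. Indeed, if $X_j$ is replaced by an operator of finite rank, the averaging multiplies its kernel by $\Phi((x-y)/(n\delta_j))$. The general case follows by bounded strong approximation and dominated convergence.

Now set $X^{(n)}=J^{(n)}Y^{(n)}$. Since $X-X^{(n)}=(I-J^{(n)})RN^{-1}+J^{(n)}(X-Y^{(n)})$, we have

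$$
\mathcal R_r(X-X^{(n)})\lesssim n^{-a'}.\tag{2.4}
$$

On $B(x,\delta_j/n)$, the function $Y_j^{(n)}f$ depends only on the values of $f$ in $B(x,2n\delta_j)$. Hence

$$
|X^{(n)}_jf(x)|^2\le J_{\delta_j/n}\big(|Y_j^{(n)}f|^2\big)(x)\lesssim n^{2d}J_{2n\delta_j}(|f|^2)(x),
$$

and (2.1) gives $\mathcal R_{\bar r}(X^{(n)})\lesssim n^d$. Interpolation with (2.4) gives

$$
\mathcal R_{r_1}(X^{(2n)}-X^{(n)})\lesssim n^{-a'(1-\vartheta)+d\vartheta}=n^{-a'/2}.
$$

Also $\mathcal R_{r_1}(X^{(1)})\lesssim1$. Summing over $n=1,2,4,\dots$ proves (2.3). ∎

## 3. A generalized Poisson equation with a nonlocal reaction term

Eliminating the solid variables from (1.3) will lead to an equation of the form

$$
(Mp,\phi)+\delta^2(K_0\nabla p,\nabla\phi)=(g,\phi)+\delta(\mathbf F,\nabla\phi)\qquad\forall\phi\in W^{1,2}_\sigma.\tag{3.1}
$$

In this section, $M$ is a positive self-adjoint operator on $L^2$, and we fix $2<\bar r<\infty$ and $0<a<1/2$. We assume that $M$ and $M^{-1}$ have norm at most $C_0$ on $L^2$ and on $L^{\bar r}$. Writing $[Y,e]=Ye-eY$, we also assume that

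$$
\|[M^{-1},e_\eta]f\|_2\le C_0|\eta|^a\|f\|_{H^{-a}}\qquad\forall\eta\in\mathbb R^d,\ f\in L^2.\tag{3.2}
$$

Constants in this section may depend on $C_0$, but not otherwise on $M$.

### 3.1. Resolvent estimates

We regard $A$ as a self-adjoint operator on $L^2$. Families are now indexed by $z\in\mathbb C\setminus\{0\}$ with $\operatorname{Re}z\ge0$, and the associated length is $\delta=|z|^{1/2}$.

**Lemma 3.1.** *The family $R=(I+\delta^2A)^{-1}$ satisfies $\mathcal R_r(R)\lesssim1$ for $2\le r<\infty$. Moreover,*

$$
\mathcal R_2(R^\xi-R)\lesssim\min(1,|\xi|),\qquad\mathcal R_2((I-J^{(n)})R)\lesssim n^{-a},\qquad\|(I-R)f\|_{H^{-a}}\lesssim\delta^a\|f\|_2 .
$$

*Proof.* The semigroup $e^{-tA}$ is positivity preserving and contractive on $L^1$ and $L^\infty$ [20, Chapter 4]. Thus $|Rf|^2\le R|f|^2$. Each $R$ is a convex combination of the time averages $t^{-1}\int_0^te^{-sA}ds$. Their maximal function is bounded on $L^\rho$, $\rho>1$, by the Hopf–Dunford–Schwartz theorem. So (2.1) gives the first claim.

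Let $p=R^\xi f$, $\phi=Rg$ and $D=\delta\nabla-i\xi$. The energy estimates give $\|p\|_2+\|Dp\|_2\lesssim\|f\|_2$ and $\|\phi\|_2+\delta\|\nabla\phi\|_2\lesssim\|g\|_2$. The bound on $R^\xi-R$ follows from

$$
((R^\xi-R)f,g)=\delta^2(K_0\nabla p,\nabla\phi)-(K_0Dp,D\phi)=(iK_0\xi p,\delta\nabla\phi)+(K_0Dp,i\xi\phi).
$$

Extension by zero shows that $\|(I-J_t)\phi\|_2\lesssim t^a\|\phi\|_{H^a}$. Interpolation and Poincaré's inequality give $\|Rf\|_{H^a}\lesssim\delta^{-a}\|f\|_2$. Together these bound $(I-J^{(n)})R$.

Finally, the spectral theorem gives $\|(I-R)\phi\|_2\le\min(\|\phi\|_2,\delta\|A^{1/2}\phi\|_2)$ for $\phi\in H^1_0$. By interpolation, $I-R:H^a\to L^2$ has norm $\lesssim\delta^a$. The last claim is the adjoint statement. ∎

**Lemma 3.2.** *The family $X_z=(M+zA)^{-1}M$ satisfies $\mathcal R_r(X)\lesssim1$ for $2\le r<\bar r$.*

*Proof.* For $s,t\ge0$ we have $|s+zt|^2\ge s^2+|z|^2t^2$. By the Lax–Milgram lemma, $M+zA:D(A)\to L^2$ is therefore bijective, and $\mathcal R_2(X)\lesssim1$. With $\chi=z/|z|$, put

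$$
N=M^{-1}(M+zA)R=R+\chi M^{-1}(I-R).
$$

Then $X=RN^{-1}$. Since $zAX=M(I-X)$, we have

$$
N^{-1}=(I+\delta^2A)X=\bar\chi M+(I-\bar\chi M)X .
$$

With Lemma 3.1, this verifies assumptions 1, 3 and 4 of Theorem 2.1. For $\eta=\xi/\delta$,

$$
N^\xi-N=(I-\chi M^{-1})(R^\xi-R)-\chi[M^{-1},e_\eta](I-R)e_{-\eta}.
$$

By (3.2) and Lemma 3.1, the last term has norm $\lesssim|\eta|^a\delta^a=|\xi|^a$ on $L^2$. This verifies assumption 2, and Theorem 2.1 applies. ∎

### 3.2. Gradient estimates

**Lemma 3.3.** *Let $r\in\mathcal I_D\cap[2,\bar r)$, $\delta>0$ and $g,\mathbf F\in L^r$. Then the solution of (3.1) belongs to $W^{1,r}_\sigma$, and*

$$
\|p\|_r+\delta\|\nabla p\|_r\lesssim\|g\|_r+\|\mathbf F\|_r .
$$

*Proof.* First let $M=I$. By [2, Theorem 5.1], $(A+1)^{1/2}:W^{1,\rho}_\sigma\to L^\rho$ is an isomorphism for $1<\rho\le2$. The semigroup decays exponentially on $L^2$, hence on $L^\rho$. So $A$ is sectorial and invertible on $L^\rho$, and $A^{1/2}$ is an isomorphism between the same spaces. In particular, the adjoint of $G=\nabla A^{-1/2}$ is bounded on $L^r$. Furthermore,

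$$
|(K_0Gg,\nabla\phi)|=|(g,A^{1/2}\phi)|\lesssim\|g\|_r\|\nabla\phi\|_{r'} .
$$

Since $r\in\mathcal I_D$, the operator $A^{-1/2}$ maps $L^r$ boundedly into $W^{1,r}_\sigma$.

Both $R$ and $I-R=\delta^2AR$ are uniformly bounded on $L^r$. By the moment inequality for fractional powers, so is $\delta A^{1/2}R$. The claim for $M=I$ now follows from

$$
p=Rg+\delta A^{1/2}RG^*\mathbf F,\qquad\delta p=A^{-1/2}\big(\delta A^{1/2}Rg+(I-R)G^*\mathbf F\big).
$$

For general $M$, let $p_0$ be the solution with $M$ replaced by $I$. Then $p-p_0=(M+\delta^2A)^{-1}(I-M)p_0$, so Lemma 3.2 gives $\|p\|_r\lesssim\|p_0\|_r$. It remains to apply the case $M=I$ with $g+(I-M)p$ in place of $g$. ∎

## 4. Application to the four-field formulation

Define $L$ by $\langle L\mathbf u,\mathbf v\rangle=2(\boldsymbol\varepsilon(\mathbf u),\boldsymbol\varepsilon(\mathbf v))$. For $\pi\in L^2$, let $U\pi\in W^{1,2}_u$ solve $\langle LU\pi,\mathbf v\rangle=(\pi,\nabla\cdot\mathbf v)$, and put

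$$
S\pi=\nabla\cdot U\pi,\qquad S_\theta=(1-\theta)I+\theta S .
$$

These operators are self-adjoint on $L^2$. Korn's inequality and the Stokes inf-sup condition give $\beta>0$ such that

$$
\beta I\le S_\theta\le\tfrac d2I\qquad(0\le\theta\le1).\tag{4.1}
$$

Eliminating $\mathbf u$ from (1.5) shows that $r\in\mathcal I_E$ if and only if $L:W^{1,r}_u\to W^{-1,r}_u$ is bijective and every $S_\theta$ is invertible on $L^r$. In that case $\sup_\theta\|S_\theta^{-1}\|_{L^r\to L^r}<\infty$, by compactness of $[0,1]$.

We will use Šneĭberg's theorem [25]: a bounded operator between two complex interpolation scales that is invertible at an interior point is invertible at all nearby points.

**Lemma 4.1.** *The sets $\mathcal I_E$ and $\mathcal I_D$ are open intervals containing $2$, and both are invariant under $r\mapsto r'$.*

*Proof.* They contain $2$ by coercivity and (4.1). They are invariant because $A$, $L$ and $S_\theta$ are symmetric. The spaces $W^{\pm1,r}_u$ and $W^{\pm1,r}_\sigma$ form complex interpolation scales in $r$ [11, Theorem 3.3 and Corollary 3.4]. An inverse at $r>2$ is a restriction of the inverse at $2$, so invertibility at $r$ implies invertibility on $[2,r]$.

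Openness of $\mathcal I_D$ follows from Šneĭberg's theorem. Now let $2\le r\in\mathcal I_E$. For each $\theta$, the same theorem gives $r_\theta>r$ at which (1.5) is well posed. By a Neumann series, this persists at $r_\theta$ for all nearby values of $\theta$. A finite cover of $[0,1]$ yields an exponent in $\mathcal I_E$ larger than $r$. ∎

The next lemma supplies the locality required in Section 3.

**Lemma 4.2.** *There are $a\in(0,1/2)$ and $C_0$ such that $M=S_\theta^{-1}S_{\theta'}$ satisfies (3.2) for all $\theta,\theta'\in[0,1]$.*

*Proof. Step 1: fractional estimates.* Let $\Lambda$ be the square root of the componentwise negative Laplacian with form domain $W^{1,2}_u$. The norms $|\mathbf v|_s=\|\Lambda^s\mathbf v\|_2$ define a Hilbert scale $\mathcal H^s$. By [8, §4], there is $a_0\in(0,1/2)$ such that $\mathcal H^s\hookrightarrow H^s$ for $0\le s\le1+a_0$. Hence

$$
\|\nabla\mathbf v\|_{H^s}\lesssim|\mathbf v|_{1+s}\qquad(|s|\le a_0),
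$$

and $L:\mathcal H^{1+s}\to\mathcal H^{-1+s}$ is bounded for these $s$. By Šneĭberg's theorem it is invertible for small $|s|$. Since $|(f,\nabla\cdot\mathbf v)|\lesssim\|f\|_{H^{-a}}|\mathbf v|_{1+a}$, we obtain, for all small $a>0$,

$$
|Uf|_{1-a}+\|\nabla Uf\|_{H^{-a}}\lesssim\|f\|_{H^{-a}}.\tag{4.2}
$$

In particular, the operators $I-\frac2dS_\theta$ are uniformly bounded on $H^{-a}$. On $L^2$ their norm is at most $1-2\beta/d<1$. After decreasing $a$, interpolation makes them uniform strict contractions for an equivalent norm on $H^{-a}$. Thus $S_\theta$ and $S_\theta^{-1}$ are uniformly bounded on $H^{-a}$.

*Step 2: the commutator with $S$.* Fix $\eta\ne0$ and write $e=e_\eta$. Extension by zero and the Fourier transform give

$$
\|\bar e\phi\|_{H^a}\lesssim\|\phi\|_{H^a}+|\eta|^a\|\phi\|_2.\tag{4.3}
$$

Split each $\mathbf v\in W^{1,2}_u$ as $\mathbf v_\flat+\mathbf v_\sharp$, where $\mathbf v_\flat=\mathbf 1_{[0,|\eta|]}(\Lambda)\mathbf v$. For $s\le t$,

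$$
|\mathbf v_\flat|_t\le|\eta|^{t-s}|\mathbf v|_s,\qquad|\mathbf v_\sharp|_s\le|\eta|^{s-t}|\mathbf v|_t.\tag{4.4}
$$

Let $f\in L^2$, $\mathbf u=Uf$ and $\boldsymbol\sigma=2\boldsymbol\varepsilon(\mathbf u)-f\mathbf I$. Then $(\boldsymbol\sigma,\nabla\mathbf v)=0$ for all $\mathbf v\in W^{1,2}_u$. Applying this to $\bar e\mathbf v_\sharp$ gives

$$
(e\boldsymbol\sigma,\nabla\mathbf v)=(\boldsymbol\sigma,\ \bar e\nabla\mathbf v_\flat-\mathbf v_\sharp\otimes\nabla\bar e).
$$

By (4.3) and (4.4), the $H^a$-norm of the second argument is bounded by a constant times

$$
|\mathbf v_\flat|_{1+a}+|\eta|^a|\mathbf v_\flat|_1+|\eta|\,|\mathbf v_\sharp|_a+|\eta|^{1+a}|\mathbf v_\sharp|_0\lesssim|\eta|^a|\mathbf v|_1 .
$$

With (4.2), we conclude that

$$
|(e\boldsymbol\sigma,\nabla\mathbf v)|\lesssim|\eta|^a\|f\|_{H^{-a}}\|\nabla\mathbf v\|_2.\tag{4.5}
$$

Next, $\nabla(e\mathbf u_\sharp)=e\nabla\mathbf u+\mathbf E$, where $\mathbf E=\mathbf u_\sharp\otimes\nabla e-e\nabla\mathbf u_\flat$. By (4.4) and (4.2),

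$$
\|\mathbf E\|_2\lesssim|\eta|^a|\mathbf u|_{1-a}\lesssim|\eta|^a\|f\|_{H^{-a}} .
$$

The field $\mathbf y=U(ef)-e\mathbf u_\sharp\in W^{1,2}_u$ satisfies

$$
\langle L\mathbf y,\mathbf v\rangle=-(e\boldsymbol\sigma,\nabla\mathbf v)-2(\mathbf E,\boldsymbol\varepsilon(\mathbf v)).
$$

Taking $\mathbf v=\mathbf y$ and using (4.5) and Korn's inequality gives $\|\nabla\mathbf y\|_2\lesssim|\eta|^a\|f\|_{H^{-a}}$. Since $[S,e]f=\nabla\cdot\mathbf y+\operatorname{tr}\mathbf E$, it follows that

$$
\|[S,e]f\|_2\lesssim|\eta|^a\|f\|_{H^{-a}}.\tag{4.6}
$$

*Step 3: the commutator with $M^{-1}$.* From $M^{-1}=S_{\theta'}^{-1}S_\theta$ we get

$$
[M^{-1},e]=S_{\theta'}^{-1}[S,e]\,(\theta I-\theta'M^{-1}).
$$

The last factor is uniformly bounded on $H^{-a}$ by Step 1, and the first is uniformly bounded on $L^2$ by (4.1). Now (4.6) gives (3.2). ∎

We can now state the main result.

**Theorem 4.3.** *In the setting of Section 1.1, let $1<r<\infty$. The following are equivalent.*

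(a) *There is a constant $C$ such that, for all parameters satisfying (1.2), the operator $\mathcal A:\mathcal X_r\to\mathcal X_{r'}'$ is bijective and*

$$
C^{-1}\|x\|_{\mathcal X_r}\le\|\mathcal Ax\|_{\mathcal X_{r'}'}\le C\|x\|_{\mathcal X_r}\qquad\forall x\in\mathcal X_r .
$$

(b) *$r\in\mathcal I_E\cap\mathcal I_D$.*

*Proof.* The form (1.3) is Hermitian and the spaces are reflexive. So (a), like (b), is invariant under $r\mapsto r'$, and we may assume $r\ge2$. We first assume (b) and prove (a).

*Continuity.* For $\phi\in W^{1,r}_\sigma$,

$$
|(p,\nabla\cdot\boldsymbol\zeta)|\le\|p-\phi\|_r\|\nabla\cdot\boldsymbol\zeta\|_{r'}+\|\nabla\phi\|_r\|\boldsymbol\zeta\|_{r'} .
$$

The term $(\nabla\cdot\mathbf q,\psi)$ is treated in the same way. Hölder's inequality bounds the remaining terms of (1.3).

*Reduction of the data.* Let $\mathcal F\in\mathcal X_{r'}'$ have norm one. The norm (1.4) is a sum of seven seminorms. By the Hahn–Banach theorem, $\mathcal F$ is a sum of seven functionals, each dominated by one of them:

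$$
\begin{aligned}
\mathcal F(\mathbf v,\boldsymbol\zeta,\psi_T,\psi)={}&\mu^{1/2}F_1(\mathbf v)+k^{-1/2}(\mathbf F_2,\boldsymbol\zeta)+w^{-1/2}(f_3,\nabla\cdot\boldsymbol\zeta)\\
&-\mu^{-1/2}(g_1,\psi_T)-\lambda^{-1/2}(g_2,\psi_T+\alpha\psi)-c^{1/2}(g_3,\psi)-(g_4,\psi).
\end{aligned}
$$

Here $F_1\in W^{-1,r}_u$ and $\mathbf F_2,f_3,g_1,g_2,g_3\in L^r$ have norm $\lesssim1$. The last datum satisfies $\|g_4\|_r\le w^{1/2}$ and $|(g_4,\phi)|\le k^{1/2}\|\nabla\phi\|_{r'}$ on $W^{1,r'}_\sigma$. By the Hahn–Banach theorem again, $g_4=\nabla\cdot\mathbf q_0$ for some $\mathbf q_0\in W^r_{\rm div}$ with $\|\mathbf q_0\|_r\le k^{1/2}$.

Put $p_0=-w^{-1/2}f_3$ and $x_0=(\mathbf 0,\mathbf q_0,0,p_0)$. By (1.2), $\|x_0\|_{\mathcal X_r}\lesssim1$. Subtracting $\mathcal Ax_0$ from $\mathcal F$ removes $f_3$ and $g_4$, and replaces $\mathbf F_2,g_2,g_3$ by

$$
\mathbf F_2-k^{-1/2}K_0^{-1}\mathbf q_0,\qquad g_2-\alpha\lambda^{-1/2}p_0,\qquad g_3-c^{1/2}p_0 .
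$$

These still have norm $\lesssim1$. We may thus assume $f_3=g_4=0$.

*Elimination.* We reduce the system to an equation for $p$, in the manner of [24]. By definition, $-\nabla\cdot$ on $W^{r'}_{\rm div}$ is the adjoint of the closed operator $\nabla$ on $W^{1,r}_\sigma$. By reflexivity, the latter is also the adjoint of the former. The equation tested with $\boldsymbol\zeta$ is therefore equivalent to

$$
p\in W^{1,r}_\sigma,\qquad\mathbf q=K_0(k^{1/2}\mathbf F_2-k\nabla p).\tag{4.7}
$$

Set $m=\lambda^{-1}(p_T+\alpha p)-\lambda^{-1/2}g_2$ and $h=\mu^{-1/2}(g_1+\nabla\cdot L^{-1}F_1)$. The other three equations read

$$
\mathbf u=\mu^{-1/2}L^{-1}F_1-\mu^{-1}Up_T,\qquad m=h-\mu^{-1}Sp_T,\qquad\nabla\cdot\mathbf q+\alpha m+cp=c^{1/2}g_3.\tag{4.8}
$$

Let $\theta=\lambda/(\lambda+\mu)$ and $Z=(I+\frac\lambda\mu S)^{-1}=\frac\mu{\lambda+\mu}S_\theta^{-1}$. Since $r\in\mathcal I_E$, we have $\|h\|_r\lesssim\mu^{-1/2}$ and $\|Z\|_{L^r\to L^r}\lesssim\mu/(\lambda+\mu)$. Solving the second equation of (4.8) gives

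$$
p_T=Z(\lambda h+\lambda^{1/2}g_2-\alpha p),\qquad m=Zh-\mu^{-1}SZ(\lambda^{1/2}g_2-\alpha p).\tag{4.9}
$$

Suppose that $\gamma>0$, and define $\theta'\in[\theta,1]$ by $1-\theta'=c(1-\theta)/\gamma$. Then

$$
cI+\alpha^2\mu^{-1}SZ=\gamma M,\qquad M=S_\theta^{-1}S_{\theta'}.\tag{4.10}
$$

The value $\theta'$ corresponds to the undrained Lamé constant $\lambda+\alpha^2/c\in(0,\infty]$. The third equation of (4.8) becomes

$$
\nabla\cdot\mathbf q+\gamma Mp=g_0:=c^{1/2}g_3-\alpha Zh+\alpha\mu^{-1}\lambda^{1/2}SZg_2,\tag{4.11}
$$

where

$$
\|g_0\|_r\lesssim c^{1/2}+\alpha\frac{\mu^{1/2}+\lambda^{1/2}}{\lambda+\mu}\lesssim\gamma^{1/2}.
$$

*Solvability and bounds.* Equations (4.7) and (4.11), with $\mathbf q\in W^r_{\rm div}$, are equivalent to (3.1) for $p\in W^{1,r}_\sigma$, with

$$
\delta^2=k/\gamma,\qquad g=g_0/\gamma,\qquad\mathbf F=\gamma^{-1/2}K_0\mathbf F_2 .
$$

By Lemma 4.1, there is $\bar r\in\mathcal I_E$ with $\bar r>r$. By (4.1) and Lemma 4.2, $M$ satisfies the assumptions of Section 3 with constants independent of the parameters. Lemma 3.3 gives a unique solution, and

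$$
\gamma^{1/2}\|p\|_r+k^{1/2}\|\nabla p\|_r\lesssim1.\tag{4.12}
$$

If $\gamma=0$, the mass balance reads $\nabla\cdot\mathbf q=0$, and the same conclusion follows directly from $r\in\mathcal I_D$.

The other fields are now uniquely determined. From (4.7) and (4.11), $\|\mathbf q\|_r\lesssim k^{1/2}$ and $\|\nabla\cdot\mathbf q\|_r\lesssim\gamma^{1/2}\le w^{1/2}$. By (4.12), $\alpha\|p\|_r\lesssim(\lambda+\mu)^{1/2}$, so (4.9) gives

$$
\|p_T\|_r\lesssim\mu^{1/2},\qquad\|m\|_r\lesssim(\lambda+\mu)^{-1/2}.
$$

Hence $\lambda^{-1/2}\|p_T+\alpha p\|_r\le\lambda^{1/2}\|m\|_r+\|g_2\|_r\lesssim1$, and (4.8) gives $\|\nabla\mathbf u\|_r\lesssim\mu^{-1/2}$. The last two terms of (1.4) are bounded by (4.12), with $\phi=p$. This proves (a).

*Necessity.* Assume (a), and take $\alpha=c=0$ and $\mu=\tau=\kappa=w=1$. The system decouples. By (4.7), unique solvability of its Darcy part for all $\mathbf F_2\in L^r$ means that $r\in\mathcal I_D$.

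For $\rho\in\{r,r'\}$, apply the stability estimate to $x=(\mathbf u,\mathbf 0,\pi,0)$. Uniformly in $\lambda$, it gives

$$
\|\nabla\mathbf u\|_\rho+\|\pi\|_\rho\lesssim\sup_{\mathbf v}\frac{|\langle L\mathbf u,\mathbf v\rangle+(\pi,\nabla\cdot\mathbf v)|}{\|\nabla\mathbf v\|_{\rho'}}+\min(1,\lambda^{1/2})\|\nabla\cdot\mathbf u-\lambda^{-1}\pi\|_\rho .
$$

Take $\pi=0$ and let $\lambda\to0$. Then $L$ and its adjoint are bounded below, so $L$ is bijective at both exponents. Next take $\mathbf u=-U\pi$. We obtain $\|\pi\|_\rho\lesssim\|(S+\lambda^{-1})\pi\|_\rho$ for all $\lambda>0$, and also in the limit $\lambda\to\infty$. Thus every $S_\theta$ is bounded below on $L^r$ and $L^{r'}$, and hence invertible. This shows that $r\in\mathcal I_E$. ∎

**Remark 4.4.** The case $r=2$, $w=\max(1,c+\alpha^2/\lambda)$ recovers [5, Theorem 4.1] when $c+\alpha^2/\lambda\lesssim1$. If $\mathcal I_E\cap\mathcal I_D$ contains some $r>d$, then Sobolev embedding gives a parameter-uniform bound for $\mu^{1/2}\mathbf u$ in $C^{1-d/r}(\overline\Omega)$. The estimate at $r'$ then admits point forces. By Lemma 4.1, such an $r$ always exists when $d=2$.

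## 5. Stability in continuous and discrete time

Theorem 4.3 used Lemma 3.2 only for real $z$, and only for one operator at a time. The full lemma controls the whole evolution.

Let $\partial$ denote either $\partial_t$ or the backward difference quotient with step $\tau$. In the first case, $L^s$ refers to $(0,t_{\rm end})$. In the second, it refers to the norm $(\sum_{n\ge1}\tau\|\cdot\|^s)^{1/s}$ over the time steps. In this section $\mathbf q=-K\nabla p$ is the unscaled flux.

**Theorem 5.1.** *Let $r\in\mathcal I_E$, $1<s<\infty$ and $\gamma>0$. Suppose that $f\in L^s(L^2\cap L^r)$, $\partial\mathbf b\in L^s(W^{-1,2}_u\cap W^{-1,r}_u)$ and $\mathbf b(0)=\mathbf 0$. Then the solution of (1.1), or of its backward Euler discretization, with zero initial data satisfies*

$$
\begin{aligned}
&\mu^{1/2}\|\nabla\partial\mathbf u\|_{L^s(L^r)}+\mu^{-1/2}\|\partial p_T\|_{L^s(L^r)}+\gamma^{1/2}\|\partial p\|_{L^s(L^r)}+\gamma^{-1/2}\|\nabla\cdot\mathbf q\|_{L^s(L^r)}\\
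&\qquad\lesssim\gamma^{-1/2}\|f\|_{L^s(L^r)}+\mu^{-1/2}\|\partial\mathbf b\|_{L^s(W^{-1,r}_u)} .
\end{aligned}
$$

*The constant is independent of the parameters and of $t_{\rm end}$.*

*Proof.* Put $h=\mu^{-1}\nabla\cdot L^{-1}\mathbf b$. The elimination (4.8)–(4.10) reduces the problem to

$$
\partial p+\mathcal Gp=g:=\gamma^{-1}M^{-1}(f-\alpha Z\partial h),\qquad p(0)=0,\qquad\mathcal G=\frac\kappa\gamma M^{-1}A.\tag{5.1}
$$

The operator $\mathcal G$ is self-adjoint and positive definite for the inner product $(M\cdot,\cdot)$, so (5.1) has a unique solution in $L^2$. We extend $g$ by zero. By density, we may assume in the continuous case that it is smooth and compactly supported in time.

By Lemmas 4.1, 4.2 and 3.2, the family $(I+z\mathcal G)^{-1}$, $\operatorname{Re}z\ge0$, has a parameter-independent $\mathcal R_r$-bound if $r\ge2$. The same holds for $r<2$ by duality, because the set of operators $(M+zA)^{-1}$ is closed under taking adjoints.

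We use two multiplier theorems for differentiable symbols $\mathsf m$ with values in the bounded operators on $L^r$.

- Weis [28]: if the operators $\mathsf m(t)$ and $t\mathsf m'(t)$, $t\in\mathbb R\setminus\{0\}$, have finite $\mathcal R_r$-bounds, then $\mathsf m$ is a Fourier multiplier on $L^s(\mathbb R;L^r)$.
- Blunck [4]: if $\mathsf m(\zeta)$ and $(1-\zeta^2)\mathsf m'(\zeta)$, $|\zeta|=1$, $\zeta\ne\pm1$, have finite $\mathcal R_r$-bounds, then $\mathsf m$ is a Fourier multiplier on $\ell^s(\mathbb Z;L^r)$.

In both cases the multiplier norm is controlled by $r$, $s$ and these bounds.

In continuous time, the map $g\mapsto\partial p$ has the symbol $\mathsf m(t)=(I+(it)^{-1}\mathcal G)^{-1}$, and $t\mathsf m'=\mathsf m(I-\mathsf m)$. In discrete time the symbol is $\mathsf m(\zeta)=(I+\tau(1-\zeta)^{-1}\mathcal G)^{-1}$. Here $\operatorname{Re}(1-\zeta)^{-1}=1/2$ and $(1-\zeta)\mathsf m'=-\mathsf m(I-\mathsf m)$. Both theorems therefore apply, and

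$$
\|\partial p\|_{L^s(L^r)}+\|\mathcal Gp\|_{L^s(L^r)}\lesssim\|g\|_{L^s(L^r)} .
$$

At each time,

$$
\gamma^{1/2}\|g\|_r\lesssim\gamma^{-1/2}\|f\|_r+\mu^{-1/2}\|\partial\mathbf b\|_{W^{-1,r}_u}.
$$

The remaining bounds follow, as in the proof of Theorem 4.3, from

$$
\nabla\cdot\mathbf q=\gamma M\mathcal Gp,\qquad\partial p_T=Z(\lambda\partial h-\alpha\partial p),\qquad\mu\,\partial\mathbf u=L^{-1}\partial\mathbf b-U\partial p_T .\qquad∎
$$

The condition $r\in\mathcal I_D$ was not used. Roughness of the conductivity therefore does not restrict the exponents in Theorem 5.1.

## 6. Examples

Theorem 4.3 reduces the search for admissible exponents to classical elliptic theory. On a polygon, a *junction* is a point of $\Gamma^u\cap\Gamma^\sigma$. Its opening angle $\omega$ equals $\pi$ if the point lies inside a side. For $0<\omega\le\pi$, let $x_\omega$ be the unique root in $(0,\pi/(2\omega)]$ of

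$$
\cos(x\omega)=x\sin\omega .
$$

**Proposition 6.1.** *Let $K_0=\mathbf I$.*

(i) *If $\partial\Omega$ is $C^\infty$ and $\Gamma^u\cap\Gamma^\sigma=\emptyset$, then $\mathcal I_E=\mathcal I_D=(1,\infty)$.*

(ii) *Let $\Omega\subset\mathbb R^2$ be a convex polygon, and let $\Gamma^u,\Gamma^\sigma$ be finite unions of segments. Let $x_*$ be the minimum of $1$ and of the numbers $x_\omega$ over all junctions. Then*

$$
\mathcal I_E\cap\mathcal I_D=\{r:\ |1/r-1/2|<x_*/2\}.
$$

*Proof.* We use Shen's criterion [22, Theorem 3.3]. Let $T$ be bounded on $L^2(\Omega)$, let $\rho>2$ and let $1<c_1<c_2$. Suppose that

$$
\Big(\frac1{|B|}\int_{B\cap\Omega}|Tf|^\rho\Big)^{1/\rho}\le C\Big(\frac1{|B|}\int_{c_1B\cap\Omega}|Tf|^2\Big)^{1/2}\tag{6.1}
$$

for all small balls $B$ centered in $\overline\Omega$ and all bounded $f$ vanishing on $c_2B$. Then $T$ is bounded on $L^r$ for $2<r<\rho$.

Write the functional in (1.5) as $(\mathbf F,\nabla\mathbf v)$. We apply the criterion to $(\mathbf F,g)\mapsto(\nabla\mathbf u,\pi)$ for each fixed $\theta$, and to the corresponding solution map for $A$.

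In case (i), the interior and boundary estimates for the Laplace, Lamé and Stokes operators [1] give (6.1) for every $\rho$, after rescaling. Lower-order terms are removed by Poincaré's inequality, after subtracting a constant where no Dirichlet condition is imposed. With Lemma 4.1, this proves (i).

In case (ii), the same estimates apply to balls whose distance from all vertices and junctions is a large multiple of their radius. Every other ball lies in a ball of comparable radius centered at such a point. There we use Kondrat'ev's theory [16]. A *singular exponent* is a degree $z$ of a homogeneous solution in the sector. If none lies in $0<\operatorname{Re}z<x_*$, then finite-energy solutions of the homogeneous problem satisfy (6.1) on balls centered at the corner, for all $\rho$ with $1-2/\rho<x_*$. By scaling, the constant does not depend on the radius.

Put $\varkappa=3-2\theta\in[1,3]$. The singular exponents of (1.5) with $0<\operatorname{Re}z<1$ are the roots in that strip of the following equations [29, 19]:

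$$
\begin{aligned}
\varkappa^2\sin^2(z\omega)&=z^2\sin^2\omega&&\text{(both sides clamped)},\\
\sin^2(z\omega)&=z^2\sin^2\omega&&\text{(both sides free)},\\
\varkappa\sin^2(z\omega)+z^2\sin^2\omega&=(\varkappa+1)^2/4&&\text{(junction)}.
\end{aligned}
$$

Let $z=x+iy$ with $0<x<1$. Since $\omega\le\pi$,

$$
|\sin(z\omega)|^2=\sin^2(x\omega)+\sinh^2(y\omega)>|z|^2\sin^2\omega,
$$

so the first two equations have no such root. The imaginary part of the third equation is

$$
\tfrac\varkappa2\sin(2x\omega)\sinh(2y\omega)+2xy\sin^2\omega=0 .
$$

If $x<x_\omega$, then $\sin(2x\omega)>0$, which forces $y=0$. But then

$$
\varkappa\sin^2(x\omega)+x^2\sin^2\omega<\varkappa\sin^2(x\omega)+\cos^2(x\omega)\le\varkappa\le(\varkappa+1)^2/4 .
$$

Hence (1.5) has no singular exponent with $0<\operatorname{Re}z<x_*$. The smallest positive exponent of the Laplacian is $\pi/(2\omega)\ge x_\omega$ at a junction and $\pi/\omega\ge1$ elsewhere. Shen's criterion and Lemma 4.1 now show that the stated interval is contained in $\mathcal I_E\cap\mathcal I_D$.

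For the reverse inclusion we may assume $x_*<1$. Then $z=x_*$ solves the junction equation with $\varkappa=1$ at some junction. Multiply the corresponding homogeneous Stokes solution by a cutoff function. The result is a finite-energy solution of (1.5), with $\theta=1$ and bounded $\mathbf F$ and $g$. Near the junction, $(\nabla\mathbf u,\pi)$ is homogeneous of degree $x_*-1$, so it is not in $L^r$ for $r\ge2/(1-x_*)$. By uniqueness in the energy space, no such $r$ belongs to $\mathcal I_E$. Lemma 4.1 excludes the conjugate exponents. ∎

**Remark 6.2.** If the boundary condition changes only inside sides, then $x_*=1/2$, and Theorem 4.3(a) holds exactly for $4/3<r<4$. For the unit square clamped on two opposite sides, as in [5, Section 6.2], $x_*=0.5946\ldots$ solves $\cos(\pi x/2)=x$. The exact range is then $1.254\ldots<r<4.933\ldots$.

## References

1. S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Comm. Pure Appl. Math.* 17 (1964).
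2. P. Auscher, N. Badr, R. Haller-Dintelmann, J. Rehberg, The square root problem for second order, divergence form operators with mixed boundary conditions on $L^p$, *J. Evol. Equ.* 15 (2015).
3. T. Bærland, M. Kuchta, K.-A. Mardal, T. Thompson, An observation on the uniform preconditioners for the mixed Darcy problem, *Numer. Methods Partial Differential Equations* 36 (2020).
4. S. Blunck, Maximal regularity of discrete and continuous time evolution equations, *Studia Math.* 146 (2001).
5. W. M. Boon, M. Kuchta, K.-A. Mardal, R. Ruiz-Baier, Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure, *SIAM J. Sci. Comput.* 43 (2021). Numbering follows arXiv:2011.05236.
6. D. Braess, Stability of saddle point problems with penalty, *RAIRO Modél. Math. Anal. Numér.* 30 (1996).
7. C. I. Correa, G. N. Gatica, On the continuous and discrete well-posedness of perturbed saddle-point formulations in Banach spaces, *Comput. Math. Appl.* 117 (2022).
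8. M. Egert, R. Haller-Dintelmann, P. Tolksdorf, The Kato square root problem for mixed boundary conditions, *J. Funct. Anal.* 267 (2014).
9. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
10. K. Gröchenig, A. Klotz, Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices, *Constr. Approx.* 32 (2010).
11. R. Haller-Dintelmann, A. Jonsson, D. Knees, J. Rehberg, Elliptic and parabolic regularity for second order divergence operators with mixed boundary conditions, *Math. Methods Appl. Sci.* 39 (2016). Numbering follows arXiv:1310.3679.
12. I. I. Hirschman, On multiplier transformations, *Duke Math. J.* 26 (1959).
13. Q. Hong, J. Kraus, Parameter-robust stability of classical three-field formulation of Biot's consolidation model, *Electron. Trans. Numer. Anal.* 48 (2018).
14. Q. Hong, J. Kraus, M. Lymbery, A family of mixed-mixed strongly conservative finite element methods for Biot's model of consolidation, arXiv:2607.16418.
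15. Q. Hong, J. Kraus, M. Lymbery, F. Philo, A new practical framework for the stability analysis of perturbed saddle-point problems and applications, *Math. Comp.* 92 (2023).
16. V. A. Kozlov, V. G. Maz'ya, J. Rossmann, *Elliptic Boundary Value Problems in Domains with Point Singularities*, AMS, 1997.
17. C. Kreuzer, P. Zanotti, Inf-sup theory for the quasi-static Biot's equations in poroelasticity, arXiv:2407.02932.
18. J. J. Lee, K.-A. Mardal, R. Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, *SIAM J. Sci. Comput.* 39 (2017).
19. M. Orlt, A.-M. Sändig, Regularity of viscous Navier–Stokes flows in nonsmooth domains, in *Boundary Value Problems and Integral Equations in Nonsmooth Domains*, Dekker, 1995.
20. E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.
21. R. Oyarzúa, R. Ruiz-Baier, Locking-free finite element methods for poroelasticity, *SIAM J. Numer. Anal.* 54 (2016).
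22. Z. Shen, Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators, *Ann. Inst. Fourier* 55 (2005).
23. C. E. Shin, Q. Sun, Stability of localized operators, *J. Funct. Anal.* 256 (2009).
24. R. E. Showalter, Diffusion in poro-elastic media, *J. Math. Anal. Appl.* 251 (2000).
25. I. Ya. Šneĭberg, Spectral properties of linear operators in interpolation families of Banach spaces, *Mat. Issled.* 9 (1974).
26. R. Tessera, Left inverses of matrices with polynomial decay, *J. Funct. Anal.* 259 (2010).
27. L. Wei, L. Zhao, Parameter-robust preconditioners for a stabilized control-volume discretization of Biot's equations, arXiv:2611.01922.
28. L. Weis, Operator-valued Fourier multiplier theorems and maximal $L_p$-regularity, *Math. Ann.* 319 (2001).
29. M. L. Williams, Stress singularities resulting from various boundary conditions in angular corners of plates in extension, *J. Appl. Mech.* 19 (1952).
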